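# The Regularization Threshold for Noisy Reweighted Trace Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The reweighted trace heuristic refines the nuclear norm estimate of a positive semidefinite matrix using weights $(X+\gamma I)^{-1}$. Its known error bound requires a lower bound on $\gamma$, whereas the bound for reweighted $\ell_1$ minimization does not. We show that this difference is real, and find the critical $\gamma$ up to constant factors. For rank $r$, smallest nonzero eigenvalue $\mu$ and noise level $\epsilon$, it is $\gamma_*=\min\{\epsilon/\sqrt r,\ \epsilon^2/(r\mu)\}$. Above the threshold, all iterates have error $O(\epsilon)$ whenever $\delta_{2r}<1/\sqrt2$, with no condition on $\mu$. Below it, reweighting can turn an error much smaller than $\epsilon$ into an arbitrarily large multiple of $\epsilon$. This happens with arbitrarily small isometry constants and arbitrarily strong signals. When the regularization parameters have a small sum, the damage is permanent.**

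## I. Introduction

Let $X_0\in\mathbb R^{m\times m}$ be positive semidefinite, with rank at most $r$ and nonzero eigenvalues at least $\mu>0$. We observe $b=\mathcal A(X_0)+e$, where $\mathcal A$ is linear and $\|e\|_2\le\epsilon$. Given a weight $W\succ0$, one can estimate $X_0$ by solving

$$\begin{array}{ll}\text{minimize}&\langle W,X\rangle\\ \text{subject to}&X\succeq0,\quad\|\mathcal A(X)-b\|_2\le\epsilon.\end{array}\tag{1}$$

The choice $W=I$ is the *Nuclear Norm Heuristic* (NNH), and we denote its solution by $X^1$. The *Reweighted Trace Heuristic* (RTH) [5] then obtains $X^{k+1}$ from $W=(X^k+\gamma_kI)^{-1}$, where $\gamma_k>0$. Our statements hold for every choice of minimizers.

Mohan and Fazel [10] analyzed the RTH under the Restricted Isometry Property (RIP). If $E\asymp\epsilon$ is their error bound for the NNH, their argument needs $\delta_{3r}<2\sqrt5-4$ and

$$\mu\ge3E+2E^2/\gamma.\tag{2}$$

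The last term has no counterpart for vectors. By Needell's analysis [11, Lemma 3.5], once the smallest nonzero entry is twice the $\ell_1$ error bound, reweighted $\ell_1$ minimization retains that bound for every $\gamma>0$. We ask whether the last term of (2) is an artifact. *Can a small $\gamma$ ruin an accurate estimate of a strong low-rank signal?*

We show that it can, and that the dividing line is

$$\gamma_*=\min\left\{\frac{\epsilon}{\sqrt r},\ \frac{\epsilon^2}{r\mu}\right\}.$$

The closest later guarantee known to us is that of Bi, Pan and Sun [2]. They treat a multi-stage relaxation with different weights under a restricted eigenvalue condition. They too restrict the tuning parameter, and they require $\mu$ to exceed twice the first-stage error bound. On the negative side, Davies and Gribonval [4] give instances on which $\ell_1$ minimization fails and reweighting does not repair it. Krämer [8] shows that reweighted least squares can stall when $\gamma$ decays too quickly. In our instances the convex relaxation succeeds, and reweighting creates the error.

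Section II proves stability above the threshold, and Section III constructs the failure below it. Section IV discusses the consequences and what remains open.

## II. RIP result above the threshold

**Definition II.1.** *The isometry constant $\delta_s$ of $\mathcal A$ is the least number such that $\big|\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta_s\|X\|_F^2$ whenever $\operatorname{rank}X\le s$.*

**Theorem II.2.** *For each $\delta<1/\sqrt2$ there are constants $C_0,C\ge1$ with the following properties.*

*(a) If $\delta_{2r}\le\delta$ and $\gamma_k\ge C\gamma_*$ for all $k$, then $\|X^k-X_0\|_F\le4C_0\epsilon$ for all $k$.*

*(b) Suppose $\|e\|_2\le(1-\eta)\epsilon$ with $\eta\in(0,1]$, and $\delta_{2s}\le\delta$ for an integer $s>2C_0^2r/\eta^2$. Then $\|X^k-X_0\|_F\le2C_0\epsilon$ for all $k$, for every constant schedule $\gamma_k=\gamma>0$.*

The proof uses two known facts. Write $\Delta_r(H)=\sum_{i>r}\sigma_i(H)-\sum_{i\le r}\sigma_i(H)$.

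**Lemma II.3.** *If $\delta_{2r}\le\delta<1/\sqrt2$ and $\|\mathcal A(H)\|_2\le2\epsilon$, then $\|H\|_F\le C_0\big(\epsilon+\Delta_r(H)_+/\sqrt r\big)$, where $C_0\ge1$ depends only on $\delta$.*

*Proof:* As in [12], restrict $\mathcal A$ to the matrices that are diagonal in the singular bases of $H$. The restriction satisfies the vector RIP. By [13], which builds on [3], it therefore has the $\ell_2$-robust null space property. With $x^2=\sum_{i\le r}\sigma_i(H)^2$ and $y=\sum_{i>r}\sigma_i(H)/\sqrt r$, this gives $x\le\theta y+\tau\|\mathcal A(H)\|_2$, where $\theta<1$ and $\tau$ depend only on $\delta$. Combine this with $y\le x+\Delta_r(H)/\sqrt r$ and $\|H\|_F^2\le x^2+xy$. ■

**Lemma II.4** ([1], [6]). *If $f:\mathbb R_+\to\mathbb R_+$ is concave and $f(0)=0$, then $\sum_i|f(\sigma_i(H))-f(\sigma_i(B))|\le\sum_if(\sigma_i(B+H))$. In particular, if $\operatorname{rank}B\le r$,*

$$\sum_{i>r}f(\sigma_i(H))-\sum_{i\le r}f(\sigma_i(H))\le\sum_if(\sigma_i(B+H))-\sum_if(\sigma_i(B)).\tag{3}$$

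We also record the optimality conditions for (1). Let $\mathcal A^*$ be the adjoint of $\mathcal A$ on symmetric matrices. A nonzero solution $X$ has residual norm exactly $\epsilon$, since otherwise it could be scaled down. If some feasible point has a smaller residual norm, there is a multiplier $\nu>0$ with

$$W-\nu G\succeq0,\qquad(W-\nu G)X=0,\qquad G=\mathcal A^*(b-\mathcal A(X)).\tag{4}$$

**Theorem II.2 Proof:** (a) Let $H=X-X_0$ with $X\succeq0$. Let $H_1$ and $H_4\succeq0$ be its compressions to the range and the kernel of $X_0$. Choose a symmetric orthogonal $J$ with $\langle J,H_1\rangle=-\|H_1\|_*$, and apply (3) with $f$ the identity and $B=tJ\oplus0$. As $t\to\infty$, the right side tends to the directional derivative of the nuclear norm, which is $\operatorname{Tr}H_4-\|H_1\|_*$. Hence for every $z>0$,

$$\Delta_r(H)\le\operatorname{Tr}H_4-\|H_1\|_*\le\min\{\operatorname{Tr}H,\ \langle Q_0,H\rangle\},\qquad Q_0=z(X_0+zI)^{-1}.\tag{5}$$

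Lemma II.3 now gives $\|X^1-X_0\|_F\le C_0\epsilon$.

Set $E=4C_0\epsilon$, $z_0=2C_0E/\sqrt r$ and $C=2560C_0^6$. Assume $\|X^k-X_0\|_F\le E$, and write $H=X^{k+1}-X_0$, $\gamma=\gamma_k$ and $W=(X^k+\gamma I)^{-1}$. We compare $W$ with the flatter weight $Q=z(X^k+zI)^{-1}$, where $z=\max\{\gamma,z_0\}$. Since $Q\preceq zW$ and $\langle W,X^{k+1}\rangle\le\langle W,X_0\rangle$,

$$\langle Q,H\rangle\le R:=\langle zW-Q,X_0\rangle.$$

We claim that $R\le\sqrt r\,\epsilon$. If $\gamma\ge z_0$, then $R=0$. Otherwise $\gamma<z=z_0<C\epsilon/\sqrt r$, so the hypothesis gives $\gamma\ge C\epsilon^2/(r\mu)$. Let $x_i$ be the eigenvalues of $X^k$, let $\mu_j$ be the nonzero eigenvalues of $X_0$, and let $p_{ij}$ be the squared inner products of the corresponding eigenvectors. Then

$$R=z\sum_{i,j}p_{ij}\frac{\mu_j(z-\gamma)}{(x_i+\gamma)(x_i+z)},\qquad\sum_{i,j}p_{ij}\le r,\qquad\sum_{i,j}p_{ij}(x_i-\mu_j)^2\le E^2.$$

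The fraction is at most $4z/\mu$ if $x_i\ge\mu_j/2$. Otherwise it is at most $\mu_j/\gamma\le4(x_i-\mu_j)^2/(\gamma\mu)$. Therefore

$$R\le\frac{4rz^2}{\mu}+\frac{4zE^2}{\gamma\mu}\le\frac{20C_0^2zE^2}{\gamma\mu}=\frac{C\epsilon^3}{\sqrt r\,\gamma\mu}\le\sqrt r\,\epsilon.$$

The resolvent identity gives $\|Q-Q_0\|_F\le E/z\le\sqrt r/(2C_0)$. By (5) and Lemma II.3, $\|H\|_F\le2C_0\epsilon+\|H\|_F/2$, which closes the induction.

(b) If $X^1=0$, all iterates vanish and we are done. Otherwise apply (4) to $X^1$, with residual $\rho=b-\mathcal A(X^1)$. The matrix $X_0-X^1$ has at most $r$ positive eigenvalues, so

$$C_0\sqrt r\,\epsilon\ge\operatorname{Tr}(X_0-X^1)\ge\nu\langle\rho,\rho-e\rangle\ge\nu\eta\epsilon^2.$$

If $P$ projects onto an $s$-dimensional subspace of the range of $X^1$, then $s=\nu\langle\rho,\mathcal A(P)\rangle\le\nu\epsilon\sqrt{2s}$. This contradicts the choice of $s$, so $\operatorname{rank}X^1<s$. (Bounds of this type are known for the LASSO [7], [9].)

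Let $f(t)=\log(1+t/\gamma)$. By concavity of $\log\det$, the quantity $\sum_if(\sigma_i(X^k))$ is nonincreasing in $k$. Apply (3) at rank $s$, with $B=X^1$ and $H=X^k-X^1$. Since $f(t)/t$ is decreasing, we get $\Delta_s(H)\le0$. Lemma II.3 gives $\|X^k-X^1\|_F\le C_0\epsilon$. ■

Part (a) uses the RIP condition that is sharp for nuclear norm minimization [3]. Unlike [2] and [10], it puts no lower bound on $\mu$. Compared with (2), it lowers the admissible $\gamma$ by a factor of order $r$. It does not claim a better error constant than that of the NNH.

## III. Noise amplification below the threshold

Our main result is a converse to Theorem II.2.

**Theorem III.1.** *For every $\delta>0$, integer $q\ge1$ and $K\ge1$, there are $c>0$ and $n\in\mathbb N$ with the following property. For all $r\ge1$ and $\epsilon,\mu>0$, there exist a map $\mathcal A$ with $\delta_{qr}\le\delta$, a rank-$r$ matrix $X_0\succeq0$ whose nonzero eigenvalues are equal and at least $\mu$, and a noise vector with $\|e\|_2=\epsilon$, such that*

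$$\|X^1-X_0\|_F\le\epsilon/K,$$

*while for every schedule,*

$$\|X^k-X_0\|_F\ge K\epsilon\quad\text{for all }k\ge n\text{ with }\gamma_1+\dots+\gamma_{k-1}\le c\gamma_*.$$

*The same holds with $e$ replaced by $\omega e$, for any $\omega\in[1-c,1]$.*

The idea is as follows. When $\gamma\mu\ll\epsilon^2$, the leading eigenvector moves freely inside the range of the current iterate, but can hardly leave it. So when a small eigenvalue is eliminated, the tilt of the leading eigenvector toward that direction is frozen. We arrange that each step freezes a slightly wrong tilt. To stay feasible, the surviving spurious eigenvalues must grow, and this growth compounds.

To make this precise, we first describe one step of the RTH in a limit. Fix $\epsilon=1$, an injective map $\mathcal A$ and a unit vector $e$, and let $u_0$ be the first coordinate vector. Write a symmetric matrix as $H=\begin{bmatrix}h&\beta^T\\ \beta&Z\end{bmatrix}$, with decorations on $H$ inherited by its blocks. Put

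$$\mathcal R(H)=\mathbb Ru_0\oplus\operatorname{range}Z,\qquad G(H)=\mathcal A^*(e-\mathcal A(H)).$$

If $\|e-\mathcal A(H)\|_2\le1=\|e-\mathcal A(H')\|_2$, expanding the square gives

$$\langle G(H'),H-H'\rangle\ge\tfrac12\|\mathcal A(H-H')\|_2^2.\tag{6}$$

**Definition III.2.** *Let $H$ have $Z\succeq0$. We call $H'$ a successor of $H$, with multiplier $\bar\nu>0$, if*

*(i) $Z'\succeq0$, $Z'\ne0$, $\|e-\mathcal A(H')\|_2=1$ and $\operatorname{range}(H'-H)\subseteq\mathcal R(H)$;*

*(ii) the compression of $(0\oplus Z^\dagger)-\bar\nu G(H')$ to $\mathcal R(H)$ is positive semidefinite, with kernel $\mathcal R(H')$.*

**Lemma III.3.** *Consider a sequence of problems with $X_0=\mu u_0u_0^T$ and noise $\omega e$, where $\mu\to\infty$, $\omega\to1$ and $\mu\gamma\to0$. Let $X=X_0+H\succeq0$ satisfy $H\to\bar H$ and $\operatorname{rank}X=\dim\mathcal R(\bar H)$. Let $X^+=X_0+H^+$ solve (1) with $W=(X+\gamma I)^{-1}$. If $\bar H$ has a successor $H'$ with multiplier $\bar\nu$, then $H^+\to H'$, the multiplier in (4) tends to $\bar\nu$, and eventually $\operatorname{rank}X^+=\dim\mathcal R(H')$.*

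*Proof:* Since $\mathcal A$ is injective, the errors of all feasible points are uniformly bounded. Put $\xi=\mu+h$, and let $Y=Z-\beta\beta^T/\xi\succeq0$ be the Schur complement in $X$. Then $Y\to\bar Z$ and their ranks agree. Hence $Y^\dagger\to\bar Z^\dagger$, and the projector $O$ onto the range of $Y$ tends to the projector onto the range of $\bar Z$.

The Schur complement in $X+\gamma I$ is $\Sigma=Y+\gamma I+\gamma\beta\beta^T/(\xi(\xi+\gamma))$. Eventually $Y+\gamma I\preceq\Sigma\preceq Y+2\gamma I$, so

$$O\Sigma^{-1}O\preceq Y^\dagger,\qquad\Sigma^{-1}\succeq O(Y+2\gamma I)^{-1}O+\frac{I-O}{2\gamma}.\tag{7}$$

For any $\tilde X\succeq0$ with corresponding data $(\tilde\xi,\tilde\beta,\tilde Y)$, block inversion gives

$$\langle W,\tilde X\rangle=\frac{\tilde\xi}{\xi+\gamma}+\langle\Sigma^{-1},\tilde Y\rangle+\frac{w^T\Sigma^{-1}w}{\tilde\xi},\qquad w=\tilde\beta-\frac{\tilde\xi\beta}{\xi+\gamma}.\tag{8}$$

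Let $J=\langle\bar Z^\dagger,Z'\rangle>0$. By (ii), $J=\bar\nu\langle G(H'),0\oplus Z'\rangle$. For $\theta>1$, define $\tilde X$ by $\tilde\xi=\mu+h'$, $w=O(\beta'-\bar\beta)$ and $\tilde Y=\theta OZ'O$. Its error tends to $H'+(\theta-1)(0\oplus Z')$, whose residual norm is less than $1$ when $\theta$ is close to $1$. So $\tilde X$ is eventually feasible, and (4) applies. Using (7) and (8), and then letting $\theta\downarrow1$, we get

$$\limsup\,\langle W,X^+\rangle\le1+J.$$

Let $H^\circ$ be a limit point of $H^+$. Its residual norm is at most $1$, and $Z^\circ\succeq0$. Since $\gamma\to0$ and $\mu\gamma\to0$, (7) and (8) force $\operatorname{range}(H^\circ-\bar H)\subseteq\mathcal R(\bar H)$ and $\langle\bar Z^\dagger,Z^\circ\rangle\le J$. By (ii) and (6),

$$0\ge\langle\bar Z^\dagger,Z^\circ-Z'\rangle\ge\bar\nu\langle G(H'),H^\circ-H'\rangle\ge\tfrac{\bar\nu}2\|\mathcal A(H^\circ-H')\|_2^2.$$

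Thus $H^+\to H'$. The same bounds then give $\langle\Sigma^{-1},Y^+\rangle\to J$.

For $u\in\operatorname{range}Y^+$, the vector $(0,u)$ lies in the range of $X^+$. So (4) gives

$$u^T\Sigma^{-1}u=\nu\,(0,u)^TG\,(0,u).\tag{9}$$

Consequently $\langle\Sigma^{-1},Y^+\rangle=\nu\langle G,0\oplus Y^+\rangle$, and so $\nu\to\bar\nu$.

Finally, $\operatorname{rank}Y^+\ge\operatorname{rank}Z'$ eventually. If the inequality is strict infinitely often, choose unit vectors $u\in\operatorname{range}Y^+\cap\ker Z'$ with a limit point $\bar u$. By (7) and (9), $\bar u\in\operatorname{range}\bar Z$ and the quadratic form in (ii) is nonpositive at $(0,\bar u)$. Then $\bar u\in\operatorname{range}Z'$, a contradiction. ■

**Theorem III.1 Proof:** Parts 1–3 treat $r=\epsilon=1$. Part 1 constructs $\mathcal A$, Part 2 computes a chain of successors, and Part 3 shows that the RTH follows this chain and stays near its end. Part 4 handles general $r$ and $\epsilon$.

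**Proof Part 1.** Fix a small $\eta\in(0,1/32)$, an integer $N\ge1/\eta$, and $a=1/(16KN^2)$. The spurious eigenvalues at step $k$ will have sum $T_k$, where

$$T_1=\frac{1-(1+a^2)^{-1/2}}a\in\Big[\frac a4,\frac a2\Big],\qquad T_2=\eta T_1,\qquad T_{k+1}=(1+\eta^2)T_k\quad(k\ge2).$$

Let $n$ be the first index with $T_n\ge1/(8a)$. Then $2KN^2\le T_n\le1/(4a)$.

A small number $\zeta>0$ will be chosen last. For $k\le n$, define

$$F_k(t)=1-(1-at)^2-(k-1)\zeta^2t^2,\qquad c_k(t)=\tfrac12F_k'(t).$$

Put $D_1=0$ and $D_k=F_k(T_k)$ for $k\ge2$. At $\zeta=0$, and hence for small $\zeta$, we have $0<D_2<2a\eta T_1$ and $0<D_{k+1}-D_k<2a\eta^2T_k$ for $2\le k<n$. For $k<n$, set

$$g_k=\sqrt{D_{k+1}-D_k},\qquad\alpha_k=2g_k/T_k.$$

Since $T_1\ge a/4$ and $T_k\ge\eta a/4$, for small $\zeta$ we obtain

$$\alpha_k^2<32\eta,\qquad\alpha_kg_k<4a\eta,\qquad a/2<c_k(t)\le a\ \text{ for }0\le t\le T_n+1.\tag{10}$$

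Decompose the space orthogonally as $\mathbb R^m=\mathbb Ru_0\oplus V_0\oplus\dots\oplus V_n$. Let $P_j$ project onto $V_j$, and let $U_k=V_k\oplus\dots\oplus V_n$. The dimensions are

$$\dim V_0=1,\qquad\dim V_n=N,\qquad\dim V_k=2\dim U_{k+1}\quad(1\le k<n).$$

Define matrices of unit trace by

$$S_k=\frac{\frac12P_k+P_{k+1}+\dots+P_n}{2\dim U_{k+1}}\quad(1\le k<n),\qquad S_n=\frac{P_n}N.$$

They form a basis of $\mathcal D=\operatorname{span}\{P_1,\dots,P_n\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal D$, and let $t_j(H)=\langle P_j,H\rangle$.

For $1\le j<n$, let $\Psi_j\in\mathcal D$ satisfy $\langle\Psi_j,S_k\rangle=1$ if $k>j$, and $\langle\Psi_j,S_k\rangle=0$ otherwise. Then $\Psi_j$ acts as the identity on $U_{j+1}$. Also pick a unit vector $v_j\in V_{j-1}$, and put $B_j=(u_0v_j^T+v_ju_0^T)/\sqrt2$. These "tilt" matrices are orthonormal and orthogonal to $\mathcal D$. Define

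$$\mathcal A(H)=\Big(H-\Pi H+\sum_{j=1}^{n-1}\alpha_jt_j(H)B_j,\quad a\sum_{j=1}^nt_j(H),\quad\zeta\big(\langle\Psi_j,H\rangle\big)_{j=1}^{n-1}\Big),\qquad e=(0,1,0).$$

The last two components determine $\Pi H$, so $\mathcal A$ is injective. Since $\sum_j|t_j(H)|\le\|H\|_*$ and $\|\Pi H\|_F^2\le\|H\|_*^2/N$,

$$\big|\|\mathcal A(H)\|_2^2-\|H\|_F^2\big|\le\Big(\frac1N+3\sqrt{32\eta}+a^2+O(\zeta^2)\Big)\|H\|_*^2\le\frac\delta q\|H\|_*^2,\tag{11}$$

provided that $\eta$, and then $\zeta$, are small enough.

**Proof Part 2.** Let $h_1=-c_1(T_1)$ and $h_k=0$ for $k\ge2$. For $1\le k\le n$, set

$$\bar H_k=T_kS_k+h_ku_0u_0^T-\sum_{j<k}g_jB_j-\sum_{k\le j<n}\alpha_jt_j(T_kS_k)B_j.$$

The residual of $\bar H_k$ is

$$e-\mathcal A(\bar H_k)=\Big(\sum_{j<k}g_jB_j-h_ku_0u_0^T,\quad1-aT_k,\quad-\zeta T_k(\mathbf 1_{j<k})_j\Big).$$

Its squared norm is $D_k+h_k^2+1-F_k(T_k)$. This equals $1$, by the choice of $T_1$ when $k=1$ and of $D_k$ when $k\ge2$. Applying $\mathcal A^*$ gives

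$$G(\bar H_k)=\sum_{j<k}g_j(B_j+\alpha_jP_j)-h_ku_0u_0^T+a(1-aT_k)\sum_{j\ge1}P_j-\zeta^2T_k\sum_{j<k}\Psi_j.\tag{12}$$

*For $k<n$, the matrix $\bar H_{k+1}$ is a successor of $\bar H_k$.* We have $\mathcal R(\bar H_k)=\mathbb Ru_0\oplus U_k$. Since $t_k(S_k)=1/2$, the coefficient of $B_j$ is $-g_j$ in both matrices for all $j\le k$. This proves (i).

By (12), the compression of $G(\bar H_{k+1})$ to $\mathcal R(\bar H_k)$ annihilates $u_0$. On $U_{k+1}$ it acts as the scalar $\bar c=c_{k+1}(T_{k+1})$. On $V_k$ it acts as the scalar $\bar c+\alpha_kg_k+O(\zeta^2)$, which is less than $2\bar c$ by (10). The eigenvalue of $(T_kS_k)^\dagger$ on $V_k$ is exactly twice its eigenvalue on $U_{k+1}$. So (ii) holds when $\bar\nu\bar c$ equals the latter eigenvalue.

Next we show that the end of the chain is a trap. Let

$$\mathcal K=\{H=H^T:\ \operatorname{range}(H-\bar H_n)\subseteq\mathbb Ru_0\oplus V_n,\ \ \|H-\bar H_n\|_F\le1\}.$$

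*Every $H\in\mathcal K$ has a successor $H'$ with $\|H'-\bar H_n\|_F\le1/8$ and multiplier at most $2/a$.* Since $T_n/N\ge2$, the block $Z$ has range $V_n$ and $Z\succeq P_n$. The matrix $M=NZ^\dagger/\operatorname{Tr}Z^\dagger-P_n$ is supported on $V_n$ and traceless, and $\|M\|_F\le N$. Take

$$H'=\bar H_n+(t-T_n)S_n-c_n(t)M.$$

Its residual has norm $1$ exactly when

$$F_n(t)-F_n(T_n)=c_n(t)^2\|M\|_F^2.$$

By (10), the left side grows from $0$ to at least $a^2N^2$ on $[T_n,T_n+aN^2]$, while the right side stays in $[0,a^2N^2]$. So the equation has a root $t$ in this interval, and $\|H'-\bar H_n\|_F\le aN^2+aN\le1/8$. In particular $\mathcal R(H')=\mathcal R(H)$. The compression of $G(H')$ to this space is $c_n(t)(P_n+M)$, a multiple of $Z^\dagger$. Hence (ii) holds with $\bar\nu=\operatorname{Tr}Z^\dagger/(Nc_n(t))\le2/a$.

**Proof Part 3.** Run the RTH with $X_0=\mu u_0u_0^T$ and noise $\omega e$, where $\omega\le1$. Write $H^k=X^k-X_0$, and let $\mu\to\infty$ and $\omega\to1$.

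For the first iterate, (12) gives $G(\bar H_1)=c_1(T_1)(I-P_0)$. For fixed small $\theta>0$, the residual of $\bar H_1+\theta S_1$ therefore has norm less than $1$. Adding $O(1/\mu)$ to the lower block of $X_0+\bar H_1+\theta S_1$ makes it positive semidefinite, and eventually feasible.

Every limit point $H^\circ$ of $H^1$ thus satisfies $\operatorname{Tr}H^\circ\le\operatorname{Tr}\bar H_1$. It also satisfies $\langle P_0,H^\circ\rangle\ge0=\langle P_0,\bar H_1\rangle$. By (6), $H^1\to\bar H_1$. Eventually $X^1$ is singular, since otherwise (4) would make $G$ a multiple of $I$. As $S_1$ has rank $m-2$, we get $\operatorname{rank}X^1=m-1=\dim\mathcal R(\bar H_1)$.

We claim that there is $c_0\in(0,1)$ such that

$$\|H^k-\bar H_n\|_F\le1\quad\text{whenever}\quad k\ge n,\quad\mu\ge1/c_0,\quad\omega\ge1-c_0,\quad\mu\sum_{j<k}\gamma_j\le c_0.\tag{13}$$

If not, there is a sequence of counterexamples with $\mu\to\infty$, $\omega\to1$ and $\mu\sum_{j<k}\gamma_j\to0$. Applying Lemma III.3 $n-1$ times gives $H^n\to\bar H_n$, and eventually $\operatorname{rank}X^n=N+1$.

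Call an index $j>n$ *good* if $\|H^j-\bar H_n\|_F\le1$, $\operatorname{rank}X^j=N+1$, and the multiplier of $X^j$ is at most $3/a$. Let $\ell+1\le k$ be the first index after $n$ that is not good. Let $\Omega_j$ project onto the range of $X^j$. Multiplying the equation in (4) for $X^{j+1}$ by $\gamma_j(I-\Omega_j)$ gives

$$(I-\Omega_j)\Omega_{j+1}=\nu\gamma_j(I-\Omega_j)G\,\Omega_{j+1}.$$

For $n\le j<\ell$ the two projectors have equal rank, so

$$\|\Omega_{j+1}-\Omega_j\|_2=\|(I-\Omega_j)\Omega_{j+1}\|_2\le3\|\mathcal A\|\gamma_j/a.$$

Summing gives $\|\Omega_\ell-\Omega_n\|_2=o(1/\mu)$. Since $\|X^\ell\|_2=O(\mu)$,

$$(I-\Omega_n)(H^\ell-H^n)=(\Omega_\ell-\Omega_n)X^\ell\to0.$$

Moreover, $\Omega_n$ tends to the projector onto $\mathbb Ru_0\oplus V_n$. So along a subsequence, $H^\ell$ converges to a point of $\mathcal K$. By Part 2 and Lemma III.3, the index $\ell+1$ is then eventually good. This contradiction proves (13).

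Now $\|\bar H_n\|_F\ge T_n/\sqrt N\ge2K$, while $\|\bar H_1\|_F\le2a<1/K$. After decreasing $c_0$, the conditions in (13) give $\|H^k\|_F\ge K$ and $\|H^1\|_F\le1/K$, and they make the zero matrix infeasible.

Given any $\mu>0$, use the eigenvalue $\mu'=\max\{\mu,1/c_0\}$ and set $c=c_0^2$. Then $\sum_{j<k}\gamma_j\le c\min\{1,1/\mu\}$ implies $\mu'\sum_{j<k}\gamma_j\le c_0$. This proves the theorem for $r=\epsilon=1$.

**Proof Part 4.** For $X\in\mathbb R^{mr\times mr}$, let $\hat X\in\mathbb R^{m\times m}$ be its partial trace over $\mathbb R^r$, divided by $r$. Define

$$\tilde{\mathcal A}(X)=\big(\sqrt r\,\mathcal A(\hat X),\ X-\hat X\otimes I_r\big).$$

Since $\|\hat X\|_*\le\|X\|_*/r$, inequality (11) gives

$$\big|\|\tilde{\mathcal A}(X)\|_2^2-\|X\|_F^2\big|=r\big|\|\mathcal A(\hat X)\|_2^2-\|\hat X\|_F^2\big|\le\frac{\delta}{qr}\|X\|_*^2.$$

Hence $\tilde{\mathcal A}$ has $\delta_{qr}\le\delta$.

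Take the signal $X_0\otimes I_r$, the noise $(\sqrt r\,\omega e,0)$ and the tolerance $\sqrt r$. For a weight $W\otimes I_r$, replacing $X$ by $\hat X\otimes I_r$ preserves the objective and positive semidefiniteness. It strictly reduces the residual unless $X=\hat X\otimes I_r$. The constraint is active at every minimizer, so by induction the iterates are $X^k\otimes I_r$, where $X^k$ is a run of the rank-one problem.

Finally, multiply the signal, noise, tolerance and all $\gamma_k$ by $\epsilon/\sqrt r$. The errors become $\epsilon\|H^k\|_F$. Applying the rank-one result with $\mu\sqrt r/\epsilon$ in place of $\mu$ gives the bound $c\gamma_*$ on the sum of the $\gamma_j$. ■

## IV. Discussion and Future Work

The two theorems locate the threshold. Fix $0<\delta<1/\sqrt2$, $q\ge2$ and $K>4C_0$. Consider the least floor on the $\gamma_k$ that keeps the error of every iterate below $K\epsilon$ on all instances with $\delta_{qr}\le\delta$. This floor lies between $(c/n)\gamma_*$ and $C\gamma_*$, uniformly in $r$, $\mu$ and $\epsilon$.

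As a condition for stability, the term $3E$ in (2) can therefore be dropped. The term $E^2/\gamma$ can be divided by $r$, but not removed. For strong signals the corresponding floor for vectors is zero [11], since a support cannot tilt. So the usual transfer of RIP guarantees from vectors to matrices [12] fails for reweighting.

The results give two safeguards that need no knowledge of $\mu$. One can keep $\gamma_k\ge C\epsilon/\sqrt r$. Alternatively, under a higher-order RIP, one can fix $\gamma$ and overestimate the noise norm by a constant factor. The last sentence of Theorem III.1 shows that a very small overestimate does not suffice. Without a safeguard, a geometric schedule $\gamma_k=2^{-k}\gamma_0$ with $\gamma_0\le c\gamma_*$ can leave the error above $K\epsilon$ forever.

Three questions remain open:

- For constant $\gamma$, our lower bound covers the iterations $n\le k\le c\gamma_*/\gamma$. We do not know whether the limit can be equally bad.
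- The constant $c$ comes from a compactness argument, so we have not determined how fast the worst-case error grows with $\gamma_*/\gamma$.
- Our maps are adversarial. It would be useful to know whether Gaussian maps allow the same amplification.
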